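# Learning Linear Utility Functions Without Inverting the Embedding: A Fourth-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the advantage of active over passive learning of linear utilities extends when the feature embedding cannot be inverted. Ge, Juba and Vorobeychik estimate $m$ weights to error $\varepsilon$ from $O(m\log(m/\varepsilon))$ noise-free comparisons, provided that candidates with any desired features can be synthesized. We assume only that $n$ passive comparisons suffice for error $\varepsilon$, and ask what error can be reached with $\mathrm{poly}(m,\log n)$ active ones. For all constants $\eta,C>0$, we construct embeddings on which polynomially many passive samples give error $m^{-1/2+\eta}$, yet $m^C$ adaptive queries cannot give error $m^{-1/4}/2$. Conversely, for every embedding, $\tilde O(m^3\log n)$ queries give error $O((m\log(mn))^{1/4}\varepsilon)$. The bounds also match, up to $m^\eta$, when $\log n$ is of order $m^\beta$ for $0<\beta<1$. Our results thus determine the worst-case price in accuracy of an exponential saving in labels. They also give a quantitative Helly theorem, with sharp exponent $1/4$, for polytopes with polynomially many facets.

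## 1 Introduction

Reward models used to align AI systems are often fitted to human choices between pairs of options. These judgments are expensive, so it matters how many can be saved by choosing the pairs well.

Ge, Juba and Vorobeychik [8] examined this question for utilities $u(x)=w^T\phi(x)$, where $\phi:\mathbb R^d\to[0,1]^m$ is a known embedding and $w$ is an unknown probability vector. With noise-free responses, they showed that passive estimation of $w$ can be impossible, whereas $O(m\log(m/\varepsilon))$ active queries suffice for error $\varepsilon$. Their algorithm inverts $\phi$ to arbitrary precision, and they name inversion and query synthesis as matters for further work.

The obstacle is more than computational. The image of $\phi$ may be a thin subset of the cube, so the comparison that a learner wants may not exist. Some embeddings reveal nothing about $w$, and the natural benchmark is therefore what passive data reveal. Suppose that $n$ passive samples from some distribution suffice for error $\varepsilon$. We ask: *what error can an active learner guarantee with $\mathrm{poly}(m,\log n)$ queries?*

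We first show that it must lose a factor of almost $m^{1/4}$, even when passive learning is efficient. For any constants $\eta,C>0$, there are embeddings on which polynomially many passive samples give error $m^{-1/2+\eta}$, while $m^C$ adaptive queries cannot give error $m^{-1/4}/2$ (Theorem 6). The learner may compare any two candidates and has unlimited computing power. The embeddings are ReLU networks with one hidden layer of polynomial width.

We then show that this is the right exponent. For every embedding, $\tilde O(m^3\log n)$ queries give error $O((m\log(mn))^{1/4}\varepsilon)$, and the error is never more than $2\sqrt m\,\varepsilon$ (Theorem 9). The algorithm only requests labels for pairs in an unlabeled sample, so it needs neither inversion nor synthesis.

Finally, the dependence on $n$ is also correct. When $n=2^{O(m^\beta)}$ with $0<\beta<1$, the upper bound loses a factor $O(m^{(1+\beta)/4})$. Lowering this exponent by any constant can require $2^{m^{\Omega(1)}}$ queries (Theorem 7).

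## 2 Related Work

**Learning Utilities From Comparisons:** Our model is the noise-free model of [8], which is the closest earlier work. Under logistic noise, Zhu et al. [21] analyze passive estimation, and Zhao and Jun [20] give instance-dependent bounds for active preference learning. Jamieson and Nowak [14] recover a ranking of embedded items from logarithmically many comparisons on average over rankings. Our guarantees concern every weight vector.

**Active Learning of Halfspaces:** For prediction, label queries may give no asymptotic advantage over passive samples [6]. Richer queries can restore the advantage [11, 15], but a fixed embedding need not supply them. Our algorithm combines majority votes with short certificates, a scheme due to Hegedűs [9] and Hellerstein et al. [10]. The new ingredient is the certificate.

**Quantitative Helly Theorems:** Bárány, Katchalski and Pach [3] asked how much the diameter of an intersection of convex sets in $\mathbb R^q$ grows when only $2q$ well-chosen sets are kept; see [1] for the history. A factor of order $\sqrt q$ can be unavoidable [13], and Dillon and Soberón [7] attain that order with larger subfamilies. For a centrally symmetric polytope with $N$ facets, the semidefinite bound of Nemirovski, Roos and Terlaky [17] certifies the radius within $O(\sqrt{\log N})$. Without symmetry, we obtain the factor $O((q\log N)^{1/4})$ from $O(q^2)$ facets, and show that the exponent is optimal. We know of no earlier bound of this order in either direction.

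**Relaxations and Entropy Arguments:** Our certificate multiplies pairs of constraints, as in Sherali and Adams [19] and Lovász and Schrijver [16]. Its analysis uses a random direction, as in [17], and passes through a Frobenius norm, as Hopkins and Tiegel [12] do for the $2\to4$ norm. Our lower bound borrows the idea of constraining conditional distributions from block sources [5]. Its telescoping sum of entropies comes from correlation rounding [2, 18].

## 3 Preliminaries

Let $m\ge2$ and $\mathcal W=\{w\in\mathbb R^m:w\ge0,\ \sum_jw_j=1\}$. The embedding $\phi:\mathbb R^d\to[0,1]^m$ is continuous and known. A pair $(x,x')$ has difference vector $\Delta=\phi(x')-\phi(x)$. Its label is $1$ if $w^T\Delta>0$, is $0$ if $w^T\Delta<0$, and is a fresh fair coin if $w^T\Delta=0$. Thus label $1$ certifies $w^T\Delta\ge0$, and label $0$ certifies $w^T\Delta\le0$.

The error of an estimate $\hat w\in\mathbb R^m$ is the Euclidean distance $\|\hat w-w\|$. For the squared error, all accuracy factors below should be squared. An *active learner* is a randomized algorithm that queries pairs adaptively and then outputs $\hat w$.

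**Definition 1 (Passive learnability).** Let $\mathcal P$ be a distribution on pairs. We call $(\phi,\mathcal P)$ *$(n,\varepsilon)$-learnable* if some algorithm, given $n$ i.i.d. labeled pairs from $\mathcal P$, has error at most $\varepsilon$ with probability at least $2/3$ for every $w\in\mathcal W$.

Every affine function on $\mathcal W$ has the form $w\mapsto w^T\Delta$, where $\Delta$ lists its values at the vertices. We write $\mathrm{sgn}$ for the sign with values in $\{-1,0,1\}$, $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Logarithms are natural unless marked.

## 4 Passive Learning

We first extract a geometric consequence of passive learnability, which the upper bound will use. We then construct the embeddings for the lower bound and show that they are passively learnable.

### 4.1 Separating Utilities With a Pool

Given a pool of pairs with differences $\Delta_1,\dots,\Delta_N$, the *pattern* of $w$ is $\sigma(w)=(\mathrm{sgn}(w^T\Delta_i))_{i\le N}$.

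**Lemma 1.** *Let $(\phi,\mathcal P)$ be $(n,\varepsilon)$-learnable. For some $N=O(n(m\log(2n)+\log(2/\delta)))$ with $N\ge m$, a pool of $N$ i.i.d. pairs has the following property with probability at least $1-\delta/2$: any two points of $\mathcal W$ with the same pattern are within distance $2\varepsilon$.*

*Proof.* Let $E_{w,w'}=\{\Delta:\mathrm{sgn}(w^T\Delta)\ne\mathrm{sgn}(w'^T\Delta)\}$, and suppose that this set has probability less than $1/(3n)$. Run the passive learner under $w$ and $w'$ with the same pairs and coins. The runs coincide with probability greater than $2/3$, and each succeeds with probability at least $2/3$. All three events can therefore occur together, so $\|w-w'\|\le2\varepsilon$.

It remains to hit every set $E_{w,w'}$ of probability at least $p=1/(3n)$. These sets are a fixed Boolean combination of four halfspaces, so their VC dimension is $v=O(m)$. By the net theorem [4], $O((v\log(1/p)+\log(2/\delta))/p)$ samples hit all of them with probability at least $1-\delta/2$. ∎

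### 4.2 Testing for Nearly Uniform Weights

We now design linear inequalities that together force a probability vector to have very small norm. In Section 5.1, we find vectors of much larger norm that violate almost none of them.

Fix integers $r\ge2$, $D\ge5$ and $b\ge1$, and set
$$s=D^r,\qquad L=s^2,\qquad k=rb,\qquad M=L^k=D^{2r^2b}.$$
Index the coordinates of $\mathbb R^M$ by strings $\omega\in[L]^k$. Let $\mathcal F$ be the set of functions $f:[L]\to\{0,1/s,2/s,\dots,1\}$ with $\sum_l f(l)^2\le4$.

A *test* is specified by disjoint sets $I,J\subseteq[k]$ with $|J|=b$, a string $a\in[L]^I$, and functions $f_j\in\mathcal F$ for $j\in J$. It is the linear form
$$T(z)=\sum_{\omega:\ \omega_I=a}z(\omega)\Big(\prod_{j\in J}\frac{s f_j(\omega_j)}{D}-1\Big).\tag{1}$$
We say that $z$ *passes* the test if $T(z)\le0$. There are at most $3^kM(s+1)^{Lb}$ tests, and their coefficients have absolute value at most $s^b\le\sqrt M$.

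By Cauchy–Schwarz, each $f\in\mathcal F$ has mean at most $2/s$ on $[L]$. Hence the uniform probability vector $\bar z$ passes every test with a margin:
$$T(\bar z)\le L^{-|I|}\big((2/D)^b-1\big)\le-\frac1{2M}.\tag{2}$$

**Lemma 2.** *If a probability vector $z$ passes every test, then $\|z\|\le M^{-1/2+1/r}$.*

*Proof.* Let $\nu(\omega)=z(\omega)^2/\|z\|^2$. Expanding the definitions gives
$$\log\frac1{\|z\|^2}=H(\nu)+2\,\mathrm{KL}(\nu\,\|\,z).\tag{3}$$
All entropies below refer to $\omega\sim\nu$.

Fix disjoint $I,J$ with $|J|=b$, and a value $a$ of $\omega_I$ that has positive probability. Let $\nu_{J|a}$ and $z_{J|a}$ be the conditional laws of $\omega_J$ under $\nu$ and $z$. Let $\nu_{j|a}$ be the $j$th marginal of $\nu_{J|a}$.

Obtain $f_j$ by rounding $\sqrt{\nu_{j|a}}$ up to multiples of $1/s$. Its values are at most $1$ and its norm is at most $1+\sqrt L/s=2$, so $f_j\in\mathcal F$. Put $f(\omega_J)=\prod_{j\in J}f_j(\omega_j)$. Since $z$ passes the corresponding test, $\mathbb E_{z_{J|a}}f\le(D/s)^b$. Jensen's inequality now gives
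$$\mathrm{KL}(\nu_{J|a}\|z_{J|a})\ \ge\ \mathbb E_{\nu_{J|a}}\log f-\log\mathbb E_{z_{J|a}}f\ \ge\ -\frac12\sum_{j\in J}H(\nu_{j|a})+b\log\frac sD.$$

Partition $[k]$ into blocks $J_1,\dots,J_r$ of size $b$, and let $I_t=J_1\cup\dots\cup J_{t-1}$. By the chain rule for relative entropy,
$$2\,\mathrm{KL}(\nu\|z)\ge k\log\frac L{D^2}-\sum_{t=1}^r\sum_{j\in J_t}H(\omega_j\mid\omega_{I_t}).\tag{4}$$

We average (4) over a uniformly random ordered partition. Let $h_l$ be the average of $H(\omega_j\mid\omega_I)$ over sets $I$ of size $l$ and indices $j\notin I$. Conditioning reduces entropy, so $\log L\ge h_0\ge\dots\ge h_{k-1}\ge0$. The chain rule in a random order gives $\sum_lh_l=H(\nu)$. The double sum in (4) therefore has mean
$$b\sum_{t=0}^{r-1}h_{tb}\ \le\ bh_0+\sum_{t=1}^{r-1}\big(h_{(t-1)b}+\dots+h_{tb-1}\big)\ \le\ b\log L+H(\nu).$$
Substituting into (3) cancels $H(\nu)$ and yields $\|z\|^2\le D^{2k}L^b/M$. Finally, $D^{2k}=L^b=M^{1/r}$. ∎

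### 4.3 Estimating Utility Parameters

Next we turn such inequalities into an embedding.

**Definition 2 (Test system).** Let $A\ge3$ be an integer and $\varepsilon\ge1/A$. An *$(A,\varepsilon)$-test system* is a list of affine functions $t_1,\dots,t_R:\mathcal W\to[-A,A]$ whose *core* $\{w\in\mathcal W:t_i(w)\le3\text{ for all }i\}$ lies in a ball of radius $\varepsilon$.

Given a test system, put $h=1/(mA)$ and $w_0=0$. For each $i\in[R]$, $j\in\{0,\dots,m\}$ and $\theta\in\{2,2+h,\dots,A+2\}$, define $\Delta_{i,j,\theta}$ by
$$w^T\Delta_{i,j,\theta}=\theta-t_i(w)-w_j\qquad(w\in\mathcal W).\tag{5}$$
List these vectors as $\Delta_1,\dots,\Delta_N$, where $N=R(m+1)(mA^2+1)$. Their entries have absolute value at most $3A$. Hence
$$\phi(x)=\tfrac12\mathbf 1+\frac1{6AN}\sum_{l=1}^N\big((x-l+1)_+-(x-l)_+\big)\Delta_l\tag{6}$$
is a continuous map from $\mathbb R$ to $[0,1]^m$, computed by a ReLU network with $N+1$ hidden units. The pair $(l-1,l)$ has difference $\Delta_l/(6AN)$. Let $\mathcal P$ be uniform on these $N$ pairs.

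**Lemma 3.** *For every $(A,\varepsilon)$-test system, this $(\phi,\mathcal P)$ is $(\lceil N\log(3N)\rceil,\varepsilon)$-learnable.*

*Proof.* By a union bound, the sample contains all $N$ pairs with probability at least $2/3$. Suppose that it does. If the pair $(i,0,3)$ has label $1$ for every $i$, then $w$ is in the core, and we output the center of the ball.

Otherwise we have found an $i$ with $t_i(w)\ge3$. For each $j\in\{0,\dots,m\}$, the number $t_i(w)+w_j$ lies in $[3,A+1]$. So the pair $(i,j,2)$ has label $0$ and the pair $(i,j,A+2)$ has label $1$. Some grid point $\theta_j$ therefore has label $0$ while $\theta_j+h$ has label $1$. This certifies
$$\theta_j\le t_i(w)+w_j\le\theta_j+h.$$
Output $\hat w_j=\theta_j-\theta_0$. Each coordinate is correct within $h$, so the error is at most $h\sqrt m\le1/A\le\varepsilon$. ∎

## 5 Active Learning

The passive learner above succeeds because it sees every test. An active learner with a smaller budget must search for a violated one. We show that this search is hard, and then that no embedding forces a substantially greater loss of accuracy.

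### 5.1 Hiding Utility Parameters

The learner may compare any two real numbers, including pairs outside the support of $\mathcal P$. The next lemma shows that this freedom is of little use.

**Lemma 4.** *Let $\phi$ be the embedding (6) of an $(A,\varepsilon)$-test system. Let the true weight vector $w^*\in\mathcal W$ be random, with $\Pr(t_i(w^*)>0)\le p$ for every $i$. For every active learner making at most $Q$ queries and every $\rho>0$,*
$$\Pr(\|\hat w-w^*\|\le\rho)\ \le\ QAp+\sup_{c\in\mathbb R^m}\Pr(\|c-w^*\|\le\rho).$$

*Proof.* Fix a query, ordered so that $x\le x'$. Each coefficient in (6) is nondecreasing in $x$, so the difference vector is $\sum_l\lambda_l\Delta_l$ with $\lambda\ge0$. If $\lambda=0$, the label is a fair coin.

Otherwise rescale so that $\sum_l\lambda_l=1$, and let $i(l)$ be the test used in $\Delta_l$. Since $\theta\ge2$ and $w_j\le1$, equation (5) gives
$$\sum_l\lambda_l\,w^{*T}\Delta_l\ \ge\ 1-A\sum_l\lambda_l\,\mathbb 1[t_{i(l)}(w^*)>0].$$
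By Markov's inequality, the right side is positive except with probability at most $Ap$. When it is positive, the larger candidate wins.

Consider a dummy oracle that tosses a coin when $\lambda=0$ and otherwise prefers the larger candidate. Fix these coins and the learner's randomness. The run against the dummy oracle has a fixed list of at most $Q$ queries and a fixed output $c$. By a union bound, the true run is identical except with probability at most $QAp$ over $w^*$. Averaging over the fixed randomness proves the lemma. ∎

We now define the hidden weights, using the parameters of Section 4.2. Independently for each $j\in[k]$, let $Z_j$ be the empirical distribution of $s$ independent uniform draws from $[L]$. Define the random probability vector
$$Z(\omega)=\prod_{j=1}^kZ_j(\omega_j).$$

**Lemma 5.** *(a) For every test $T$ in (1), $\Pr(T(Z)>0)\le e^{-(D-4)b}$.*

*(b) For every $c\in\mathbb R^M$, $\Pr(\|Z-c\|\le M^{-1/4}/2)\le2M^{-1/4}$.*

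*Proof.* (a) For $j\in J$, let $X_j=s\sum_lZ_j(l)f_j(l)$. These variables are independent. Each is a sum of $s$ independent $[0,1]$-valued terms and has mean at most $2$. Since $e^y\le1+(e-1)y$ on $[0,1]$, we have $\mathbb Ee^{X_j}\le e^{2(e-1)}\le e^4$.

Because $Z$ is a product distribution,
$$T(Z)=\Big(\prod_{i\in I}Z_i(a_i)\Big)\Big(\prod_{j\in J}\frac{X_j}D-1\Big).$$
By the AM–GM inequality, $T(Z)>0$ implies $\sum_{j\in J}X_j>Db$. Markov's inequality bounds the probability of this event by $e^{4b-Db}$.

(b) The support of $Z$ has size at most $s^k=\sqrt M$, so $\|Z\|\ge M^{-1/4}$. We may assume $c\ge0$, since taking the positive part moves $c$ no farther from $Z$. If $c=0$, the event is impossible.

Otherwise let $e=c/\|c\|$. On the event in question, $Z$ is within $\|Z\|/2$ of the line through $e$, so $e^TZ\ge\|Z\|/2\ge M^{-1/4}/2$. On the other hand, $e^TZ$ is nonnegative and has mean $e^T\bar z\le M^{-1/2}$. Markov's inequality completes the proof. ∎

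We can now prove the main lower bound.

**Theorem 6.** *For all $\eta,C>0$ there is a constant $C'$ such that, for infinitely many $m$, some embedding $\phi:\mathbb R\to[0,1]^m$ and distribution $\mathcal P$ satisfy the following.*

1. *$(\phi,\mathcal P)$ is $(m^{C'},\,m^{-1/2+\eta})$-learnable.*
2. *For every active learner making at most $m^C$ queries, there is a $w\in\mathcal W$ on which its error exceeds $m^{-1/4}/2$ with probability at least $1-3m^{-1/4}$.*

*Proof.* Fix an integer $r\ge2$ with $1/r<\eta$. Then fix $D\ge5$ so large that
$$\frac{D-4}{2r^2\log D}\ge C+3.$$
Let $b$ be any sufficiently large integer and put $m=M$. Take the functions $t=6mT$, where $T$ ranges over the tests (1). They are bounded on $\mathcal W$ by the integer $A=6m^{3/2}$.

If $w$ is in the core, then $T(w)\le1/(2m)$ for every test. By (2), the probability vector $(w+\bar z)/2$ passes every test. Lemma 2 and nonnegativity give
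$$\|w\|\le\|w+\bar z\|\le2m^{-1/2+1/r}\le m^{-1/2+\eta}.$$
We thus have an $(A,m^{-1/2+\eta})$-test system. As $r,s,L$ are constants and $b=O(\log m)$, its size is at most $3^{rb}m(s+1)^{Lb}=m^{O(1)}$. Lemma 3 proves the first claim.

For the second, let $w^*=Z$. By Lemma 5(a), each test is violated with probability at most $p=e^{-(D-4)b}\le m^{-C-3}$. By Lemmas 4 and 5(b), the probability of error at most $m^{-1/4}/2$ is at most
$$m^C\cdot6m^{3/2}\cdot m^{-C-3}+2m^{-1/4}\le3m^{-1/4}.$$
Some value of $w^*$ has success probability no larger than this average. ∎

Here $\log n=O(\log m)$ and $1/\varepsilon\le\sqrt m$, while $C$ is arbitrary. So no fixed polynomial in $m$, $\log n$ and $1/\varepsilon$ bounds the number of queries needed for error $\frac12m^{1/4-\eta}\varepsilon$.

The loss increases when the passive learner is allowed more samples. We prove the following extension in the appendix.

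**Theorem 7.** *For all $\beta\in(0,1)$ and $\eta>0$ there is a $\gamma>0$ such that, for infinitely many $m$, some $\phi:\mathbb R\to[0,1]^m$, $\mathcal P$ and $\varepsilon\ge m^{-5}$ satisfy the following.*

1. *$(\phi,\mathcal P)$ is $(2^{O(m^\beta)},\varepsilon)$-learnable.*
2. *For every active learner making at most $2^{m^\gamma}$ queries, there is a $w\in\mathcal W$ on which its error exceeds $m^{(1+\beta)/4-\eta}\varepsilon$ with probability $1-o(1)$.*

### 5.2 Estimating Utility Parameters

For the matching upper bound, we need a few labels that certify that $w$ is near a proposed estimate. They come from the following Helly-type lemma.

**Lemma 8.** *Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^q$. Suppose that $K=\{v:\ell_i(v)\ge0\text{ for all }i\}$ is nonempty and lies in the ball of radius $\rho$ about $c$. Put $\Lambda=\min\{q,4\log(3N)\}$. There is a set $S\subseteq[N]$ with $|S|\le(q+1)(q+2)$ such that*
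$$\ell_i(v)\ge0\text{ for all }i\in S\quad\Longrightarrow\quad\|v-c\|\le(q\Lambda)^{1/4}\rho.$$

*Proof.* Translate so that $c=0$, and let $\ell_0=1$. We apply linear functionals entrywise to vectors and matrices of polynomials in $v$.

First, if $\Psi$ is a linear functional on affine functions and $\Psi(\ell_i)\ge0$ for $0\le i\le N$, then
$$\|\Psi(v)\|\le\rho\,\Psi(1).\tag{7}$$
Indeed, if $\Psi(1)>0$, then $\Psi(v)/\Psi(1)\in K$. If $\Psi(1)=0$, then $\Psi(v)$ is a recession direction of the nonempty bounded set $K$, so it is zero.

Now consider the following linear program over linear functionals $\Phi$ on polynomials of degree at most two:
$$\text{maximize }\Phi(\|v\|^2)\quad\text{subject to}\quad\Phi(1)=1,\quad\Phi(\ell_i\ell_j)\ge0\quad(0\le i,j\le N).$$
Evaluation at a point of $K$ is feasible. To bound the value, take any feasible $\Phi$ and let $G=\Phi(vv^T)$. Applying (7) to $f\mapsto\Phi(\ell_if)$ gives vectors $u_0,\dots,u_N$ with
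$$\Phi(\ell_iv)=\rho\,\Phi(\ell_i)\,u_i,\qquad\|u_i\|\le1.$$

For $g\in\mathbb R^q$, let $\tau=\max_i|g^Tu_i|$ and define
$$\Psi_\pm(f)=\Phi\big(f\cdot(\rho\tau\pm g^Tv)\big).$$
Then $\Psi_\pm(\ell_i)=\rho\,\Phi(\ell_i)(\tau\pm g^Tu_i)\ge0$ for all $i$. A second application of (7) gives
$$2\|Gg\|=\|\Psi_+(v)-\Psi_-(v)\|\le\rho\big(\Psi_+(1)+\Psi_-(1)\big)=2\rho^2\tau.$$

Let $g$ be standard Gaussian. Then $\mathbb E\tau^2\le\mathbb E\|g\|^2=q$. Also $\mathbb Ee^{(g^Tu_i)^2/4}\le\sqrt2$ for each $i$, so Jensen's inequality gives $e^{\mathbb E\tau^2/4}\le\sqrt2(N+1)\le3N$. Hence $\|G\|_F^2=\mathbb E\|Gg\|^2\le\rho^4\Lambda$, and
$$\Phi(\|v\|^2)=\operatorname{tr}G\le\sqrt q\,\|G\|_F\le\rho^2\sqrt{q\Lambda}.$$

The program therefore has a finite value $V\le\rho^2\sqrt{q\Lambda}$. Linear programming duality gives a polynomial identity
$$V-\|v\|^2=\sum_{i,j}\lambda_{ij}\,\ell_i(v)\ell_j(v),\qquad\lambda_{ij}\ge0.$$
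Polynomials of degree at most two form a space of dimension $(q+1)(q+2)/2$. By Carathéodory's theorem for cones, we may assume that at most this many $\lambda_{ij}$ are nonzero. Let $S$ consist of the nonzero indices that occur in these terms. If $\ell_i(v)\ge0$ for all $i\in S$, then the right side is nonnegative, so $\|v\|^2\le V$. ∎

The exponent in Lemma 8 cannot be lowered by allowing $S$ to have any fixed polynomial size. With the parameters of Theorem 6, the polytope of probability vectors passing all tests has $m^{O(1)}$ inequalities and lies in a ball of radius $m^{-1/2+\eta}$. Any $m^C$ of these inequalities hold simultaneously at $Z$ with probability at least $1-m^{-3}$. By Lemma 5(b), their intersection fits in no ball of radius $m^{-1/4}/2$.

Algorithm 1 uses these certificates inside the halving scheme of [9, 10].

> **Algorithm 1: Active Learning Without Inversion**
>
> **Input:** a pool $\Delta_1,\dots,\Delta_N$ with the property in Lemma 1.
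> **Output:** an estimate of the true weight vector $w^*$.
>
> Set $\mathcal V=\{\sigma(w):w\in\mathcal W\}$, and repeat:
>
> 1. For each $i$, let $\hat\sigma_i$ be a most frequent value of $\sigma_i$ among $\sigma\in\mathcal V$. Let $\mathcal C=\{w\in\mathcal W:\sigma(w)=\hat\sigma\}$.
> 2. If $\mathcal C$ is empty, choose a set $S$ of at most $m$ pairs such that no $w\in\mathcal W$ agrees with $\hat\sigma$ on all of $S$.
> 3. Otherwise choose $c\in\mathcal C$. Apply Lemma 8 to the closure of $\mathcal C$ with $\rho=2\varepsilon$, and let $S$ be the set of pairs whose inequalities it selects.
> 4. Determine $\sigma_i(w^*)$ for all $i\in S$ by querying.
> 5. If all these signs agree with $\hat\sigma$, return $c$. Otherwise delete from $\mathcal V$ every pattern that contradicts them.

**Theorem 9.** *Let $(\phi,\mathcal P)$ be $(n,\varepsilon)$-learnable, let $\delta\in(0,1)$, and let $N$ be as in Lemma 1. There is an active learner that draws $N$ unlabeled pairs from $\mathcal P$ and makes $O(Q\log(Q/\delta))$ queries among them, where $Q=O(m^3\log N)$. For every $w^*\in\mathcal W$, with probability at least $1-\delta$,*
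$$\|\hat w-w^*\|\le2\big(m\cdot\min\{m,\,4\log(9N)\}\big)^{1/4}\varepsilon.$$

*Proof.* Suppose that the pool has the property in Lemma 1, and for now that Step 4 finds signs exactly. We work in the affine hull of $\mathcal W$, which has dimension $q=m-1$.

The sets $\{w\in\mathcal W:\sigma_i(w)=\hat\sigma_i\}$ are convex. If $\mathcal C$ is empty, Helly's theorem provides at most $m$ of them with empty intersection. So Step 2 is possible, and in that case some observed sign must disagree with $\hat\sigma$.

If $\mathcal C$ is nonempty, let $K$ be obtained by making its strict inequalities weak. For $v\in K$, the segment from $c$ to $v$ lies in $\mathcal C$, except possibly for $v$. Thus $K$ is the closure of $\mathcal C$, and it lies within $2\varepsilon$ of $c$. Counting each equality twice and including the facets of $\mathcal W$, it is described by at most $2N+m\le3N$ inequalities. Lemma 8 gives $|S|\le m(m+1)$. If the algorithm returns $c$, then $w^*$ satisfies every selected inequality, and the error bound follows.

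In a round that does not return, $\sigma_i(w^*)\ne\hat\sigma_i$ for some $i$. At least a third of $\mathcal V$ is then deleted, while the true pattern survives. Let $F(N,q)$ be the largest number of patterns of $N$ affine functions on $\mathbb R^q$. A new hyperplane splits only the cells it meets, each into at most three parts, so
$$F(N,q)\le F(N-1,q)+2F(N-1,q-1).$$
By induction, $F(N,q)\le(2N+1)^q$. There are thus $O(m\log N)$ rounds and at most $Q=O(m^3\log N)$ sign determinations.

To determine a sign, query the pair $\lceil\log_2(4Q/\delta)\rceil$ times. Report $0$ if both labels occur, and otherwise report the sign indicated by the common label. A mistake is possible only at a tie, where its probability is at most $\delta/(2Q)$. Stop with an arbitrary output if a step is impossible or the budget is exhausted. A union bound over the pool and the sign determinations bounds the failure probability by $\delta$. ∎

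For constant $\delta$, we have $\log N=O(\log(mn))$. The loss is therefore $O((m\log m)^{1/4})$ in the setting of Theorem 6 and $O(m^{(1+\beta)/4})$ in that of Theorem 7. Both lower bounds are tight up to $m^\eta$, for arbitrarily small $\eta$.

When passive learning is efficient at *every* accuracy, the loss can be absorbed.

**Corollary 10.** *Suppose that $(\phi,\mathcal P)$ is $((m/\varepsilon)^{O(1)},\varepsilon)$-learnable for every $\varepsilon\in(0,1/2)$. Then error $\varepsilon$ can be reached with probability $2/3$ using $\tilde O(m^3\log(1/\varepsilon))$ queries from an unlabeled pool of polynomial size.*

*Proof.* Apply Theorem 9 with passive accuracy $\varepsilon/(2\sqrt m)$ and $\delta=1/3$. ∎

## 6 Conclusion

We determined how much of the active learning guarantee of [8] survives for a general embedding. The number of labels can always be made polynomial in $m$ and in the logarithm of the passive sample size. When that sample size is polynomial, the worst-case loss of accuracy has exponent exactly $1/4$ in the dimension. The exponent rises to $1/2$ as the sample size becomes exponential.

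Several questions remain. We do not claim that the factor $m^3$ in the query bound is optimal. The certificates can be found by linear programming, but we have not shown how to compute the votes of Algorithm 1 in polynomial time. Finally, our results concern noise-free responses. Random utility noise can reveal the size of a utility difference as well as its sign, so the threshold may differ in that model.

## A: Proof of Theorem 7

*Proof.* We attach a vector in $\mathbb R^B$ to each coordinate of the construction in Section 4.2. Fix an integer $r>\max\{1/\beta,2/\eta\}$, take $b=1$, and let $D$ tend to infinity. Then $M=D^{2r^2}$ and $L=M^{1/r}$. Put
$$B=\lceil M^{\beta/(1-\beta)}\rceil,\qquad m=M(B+1)+1,$$
so that $M=\Theta(m^{1-\beta})$ and $B=\Theta(m^\beta)$. Write points of $\mathbb R^{m-1}$ as $\xi=(z,(y_\omega)_\omega)$, with $z\in\mathbb R^M$ and $y_\omega\in\mathbb R^B$.

**The tests.** Let $U$ be a $1/2$-net of the unit sphere of $\mathbb R^B$ with $|U|\le5^B$. Then $\|y\|\le2\max_{u\in U}u^Ty$ for all $y$. We use the affine functions
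$$T(z),\qquad-z(\omega),\qquad\sum_\omega z(\omega)-2,\qquad u^Ty_\omega-Dz(\omega),\tag{8}$$
for all tests $T$ in (1), all strings $\omega$, and all $u\in U$. Since $1/r<\beta$, their number is at most
$$3^rM(s+1)^L+M+1+M5^B=2^{O(m^\beta)}.$$

Suppose that all of them are nonpositive at $\xi$. Then $z\ge0$ has total mass at most $2$, so Lemma 2 and homogeneity give $\|z\|\le2M^{-1/2+1/r}$. Also $\|y_\omega\|\le2Dz(\omega)$ for every $\omega$. Hence
$$\|\xi\|\le\rho:=6DM^{-1/2+1/r}.$$

At $\xi_0=(\bar z,0)$, every function in (8) is at most $-1/(2M)$. So if every function is at most $1/(2M)$ at $\xi$, the preceding bound applies to both $\xi_0$ and $(\xi+\xi_0)/2$. This gives $\|\xi\|\le3\rho$.

**Passive learning.** Let $P$ be a linear isometry from $\mathbb R^{m-1}$ onto $\mathbf 1^\perp\subset\mathbb R^m$, and identify $\xi$ with $w=\mathbf 1/m+P\xi/m^2$. On $\mathcal W$, we have $\|\xi\|\le m^2$.

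Each function in (8) has gradient of norm at most $M$ and constant term of absolute value at most $2$. After multiplication by $6M$, these functions are therefore bounded on $\mathcal W$ by $A=m^5$ for large $m$. They form an $(A,\varepsilon)$-test system with $\varepsilon=3\rho/m^2\ge m^{-5}$. Lemma 3 proves the first claim.

**Active learning.** Let $v$ be uniform on $\{-1,1\}^B$ and independent of $Z$, and put $\xi^*=(Z,(Z(\omega)v)_\omega)$. Since $\|\xi^*\|\le\sqrt{B+1}\le m$, the corresponding $w^*$ lies in $\mathcal W$.

By Lemma 5(a), a function of the first kind in (8) is positive at $\xi^*$ with probability at most $p=e^{4-D}$. Those of the second and third kinds are never positive. One of the fourth kind is positive only if $u^Tv>D$, which has probability at most $e^{-D^2/2}\le p$ by Hoeffding's inequality.

For any fixed $\hat\xi=(\hat z,(\hat y_\omega)_\omega)$, the reverse triangle inequality gives
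$$\|\xi^*-\hat\xi\|^2\ge B\sum_\omega\big(Z(\omega)-\|\hat y_\omega\|/\sqrt B\big)^2.$$
Projecting the center of a ball onto the affine hull of $\mathcal W$ moves it no farther from $w^*$. So by Lemma 5(b), every ball in $\mathbb R^m$ of radius
$$\rho'=\frac{\sqrt B\,M^{-1/4}}{2m^2}$$
contains $w^*$ with probability at most $2M^{-1/4}$. Since $D\le M^{1/r}$ and $2/r<\eta$, for large $m$ we have
$$\frac{\rho'}\varepsilon=\frac{\sqrt B\,M^{1/4-1/r}}{36D}\ge m^{(1+\beta)/4-\eta}.$$

Finally, $D=\Theta(m^{(1-\beta)/(2r^2)})$. Choose $0<\gamma<(1-\beta)/(2r^2)$. By Lemma 4, a learner making at most $2^{m^\gamma}$ queries has error at most $\rho'$ with probability at most
$$2^{m^\gamma}m^5e^{4-D}+2M^{-1/4}=o(1).$$
Some value of $w^*$ has success probability no larger than this average, which proves the second claim. ∎
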